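# Lower bounds for triangular splitting iteration methods with inexact real solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the single-step triangular splitting (SSTS) iteration for complex symmetric systems solves two real positive definite subsystems. We study how far its worst-case convergence factor can be lowered when every solve has relative error at most $\delta$ in the energy norm, where $0<\delta\le 3-2\sqrt2$. Suppose first that only an upper bound $\mu\le1$ on the eigenvalue moduli of the rotated pencil is given. We find the exact optimum among methods that solve alternately in the two block rows, and a fixed-length recurrence that attains it. The optimum is below $\tau^2+2\delta$, where $\tau^2$ is the factor of preconditioned GSOR with exact solves. No deterministic algorithm using real definite solves in the pencil and a dimension-independent number of matrix-vector products reaches $\tau^2+0.94\delta$. Suppose next that all eigenvalues have modulus $\mu$, so that exact SSTS has factor zero. For fixed $\mu$, the optimal factor of such algorithms then has order $\delta^{2/3}$ per two solves. The factor of inexact SSTS is at least of order $\delta^{1/2}$, and the optimal order is reached by applying its relaxation parameter at every third solve instead of every second.

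*Keywords:* Two-by-two block system; SSTS; Inexact solves; Lower bound; Optimal convergence factor

*MSC:* 65F10, 65F08, 65Y20

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite matrices without a common nonzero null vector. This paper concerns the system

$$
\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}p\\q\end{bmatrix},\tag{1.1}
$$

the real form of $(W+iT)u=p+iq$ with $u=x+iy$. Multiplication by $\omega-i$, $\omega>0$, turns it into $(M+iN)u=\tilde p+i\tilde q$, that is,

$$
Mx-Ny=\tilde p,\qquad Nx+My=\tilde q,\tag{1.2}
$$

where $M=\omega W+T$, $N=\omega T-W$, $\tilde p=\omega p+q$ and $\tilde q=\omega q-p$. The matrix $M$ is positive definite. Let the moduli of the eigenvalues of $M^{-1}N$ lie in $[\mu_0,\mu]$. The choice $\omega=1$ always permits $\mu\le1$.

Many iterations reduce (1.1) to real positive definite subsystems. Among them are the C-to-R method of Axelsson and Kucherov [1], the PMHSS method of Bai et al. [2], and the PGSOR method of Hezari et al. [3]. The last of these has optimal convergence factor $\tau^2$, where

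$$
\tau=\frac{\mu}{1+\sqrt{1+\mu^2}}\le\sqrt2-1 .
$$

The symmetric block triangular splitting method [4] and its preconditioned version PSBTS [5] use four real solves per step. Wu and Li [6] obtained the factor of PSBTS with only two. In correction form their method reads as follows.

**Method 1** (The SSTS iteration method). Choose $\alpha>0$, start from $x=y=0$, and repeat:

1. Solve $Mv=\tilde p-Mx+Ny$ and replace $x$ by $x+v$.
2. Solve $Mv=\tilde q-Nx-My$ and replace $y$ by $y+v/\alpha$.

With exact solves, the optimal parameter and convergence factor are [6]

$$
\alpha_*=\frac{2+\mu_0^2+\mu^2}{2},\qquad \gamma=\frac{\mu^2-\mu_0^2}{2+\mu_0^2+\mu^2}\le\frac13 .\tag{1.3}
$$

In particular $\gamma=0$ when $\mu_0=\mu$. Wu and Li suggest solving the subsystems inexactly by conjugate gradients or multigrid, but they do not analyse this case.

Inexact inner solves have been analysed for several particular methods. Golub and Overton [7] treated the Chebyshev and Richardson iterations, and Elman and Golub [8] treated the Uzawa iteration. Güttel and Nyman [9] recently gave sharp bounds for flexible GMRES. Closest to our lower bounds is the work of Knyazev and Lashuk [10]. They showed that, for one positive definite system, variable preconditioning can hold conjugate gradients to the rate of steepest descent. The general lower bounds in [11, 12] count matrix-vector products. These results do not determine what two coupled inexact real solves can achieve.

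In this work each solve has relative error at most $\delta\in(0,3-2\sqrt2]$, and convergence factors are worst-case factors per two real solves. Section 2 defines *sweep methods*, which alternate between the two rows of (1.2), and *algorithms*, which are deterministic but may use arbitrary real right-hand sides and change the rotation. We prove three results.

* **The exact optimum for sweep methods.** For $\mu_0=0$, the smallest factor of a sweep method is the root $R\in(\delta,1)$ of
$$
(R-\delta)(1-\delta R)=c\sqrt R\,(1-R),\qquad c=\tfrac12\mu(1+\delta)^2 .\tag{1.4}
$$
* **A bound for all algorithms.** For $\mu_0=0$, every algorithm has factor at least $R_-=(\tau^2+\delta)/(1+\tau^2\delta)$. Moreover $\tau^2+0.94\delta<R_-\le R<\tau^2+2\delta$.
* **The limit of the gain from $\mu_0$.** Put $\nu=\max\{\mu,\sqrt\delta\}$. For every $\mu_0$, every algorithm has factor at least $(\nu\delta/4)^{2/3}$. If $\gamma\le\delta$, a three-periodic variant of SSTS has factor at most $(10\nu\delta)^{2/3}$. SSTS itself has factor at least $\mu\sqrt\delta/3$ for every $\alpha$, provided $\delta\le\mu^2$.

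Section 2 sets up the problem and constructs the two methods. Their convergence is proved in Section 3, and the lower bounds in Section 4. Section 5 compares the resulting factors, and Section 6 concludes.

## 2. The MSTS and TPTS iteration methods

Throughout the paper,

$$
0\le\mu_0\le\mu\le1,\qquad \mu>0,\qquad 0<\delta\le3-2\sqrt2 .
$$

Let $\mathcal C(\mu_0,\mu)$ be the class of real symmetric pairs $(M,N)$, of any order, such that $M$ is positive definite and the eigenvalues of $M^{-1}N$ have moduli in $[\mu_0,\mu]$. Every such pair comes from a system (1.1): take $\omega=1$, $W=(M-N)/2$ and $T=(M+N)/2$. Each matrix $\omega'W+T$ with $\omega'>0$ is then a positive multiple of $M+sN$ for some $|s|<1$.

For a positive definite $B$, write $\|v\|_B=(v^*Bv)^{1/2}$. A real vector $v$ is a *$\delta$-solution* of the real system $Bv=f$ if

$$
\|v-B^{-1}f\|_B\le\delta\|B^{-1}f\|_B .
$$

A *solve* returns an arbitrary $\delta$-solution. All other arithmetic is exact.

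**Definition 1.** A *sweep method* computes $\delta$-solutions $v_k$ of $Mv=f_k$, $k=0,1,\dots$, where

$$
f_k\in\begin{cases}\operatorname{span}\{\tilde p,\ Mv_j\ (j<k\text{ even}),\ Nv_j\ (j<k\text{ odd})\},&k\text{ even},\\ \operatorname{span}\{\tilde q,\ Nv_j\ (j<k\text{ even}),\ Mv_j\ (j<k\text{ odd})\},&k\text{ odd}.\end{cases}
$$

Its approximation $u^{(k)}$ after $k$ solves lies in the complex span of $v_0,\dots,v_{k-1}$. All coefficients may depend on the data in any way.

This covers SSTS and PGSOR with arbitrary variable relaxation parameters, their polynomial accelerations, and flexible GMRES for (1.2) with the SSTS preconditioner, all started from zero.

**Definition 2.** An *algorithm* is a deterministic procedure that receives $\tilde p,\tilde q,\mu_0,\mu,\delta$ and has access to $M,N$ through two kinds of calls:

* products $(Mv,Nv)$ with any real vector $v$;
* solves of $(M+sN)v=f$ with any real $f$ and any real $s$ with $|s|<1/\mu$.

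Its approximation $u^{(k)}$ after $k$ solves may be any vector. Products are free, but the number used to form $u^{(k)}$ must be bounded independently of the input, including its order.

Some bound on the products is needed, since $n$ of them reveal both matrices. In either setting, the *convergence factor* on a class is

$$
\limsup_{k\to\infty}\Big(\sup\frac{\|u-u^{(k)}\|_M}{\|u\|_M}\Big)^{2/k}.
$$

The supremum is over the class, all nonzero right-hand sides and all admissible answers to the solves. The exponent $2/k$ makes this number comparable with (1.3).

We now construct the first method. With $\rho=\sqrt R$ and $\ell=1/\rho-\rho$, equation (1.4) becomes

$$
\delta\ell^2+c\ell=(1-\delta)^2.
$$

Hence (1.4) has exactly one root $R\in(0,1)$, and $R>\delta$. Define

$$
\kappa=\frac{\delta(1-\delta)}{(1+\delta)\rho(1-R)},\qquad H(z)=\kappa(1-z)(z+R)(1+Rz),
$$

$$
P(z)=(1+\delta z)\,\frac{cz(1+z)+H(z)}{z+\delta},\qquad C(z)=(1+\delta z)^2 .
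$$

By (1.4), the numerator in $P$ vanishes at $z=-\delta$, so $P$ is a cubic polynomial. Denote the coefficients of $z^j$ by $H_j,P_j,C_j$, and note that $H_0=\delta P_0>0$.

**Method 2** (The multi-step triangular splitting (MSTS) iteration method). Put $b_0=\rho\tilde p$, $b_1=-\tilde q$ and $b_k=0$ otherwise. Vectors with negative index are zero. For $k=0,1,\dots$, form

$$
f_k=\frac1{(1-\delta^2)P_0}\Big[\sum_{j=0}^2C_j\,(Nv_{k-1-2j}+b_{k-2j})-\sum_{j=1}^3\big(P_jMv_{k-2j}+H_jg_{k-2j}\big)\Big],
$$

compute a $\delta$-solution $v_k$ of $Mv=f_k$, and set

$$
g_k=\frac{(1-\delta^2)f_k-Mv_k}{\delta},\qquad u^{(k+1)}=u^{(k)}+(-i\rho)^kv_k,\qquad u^{(0)}=0 .
$$

The second method is intended for $\mu_0$ close to $\mu$.

**Method 3** (The three-periodic triangular splitting (TPTS) iteration method). Start from $x=y=0$ and correct $x$ and $y$ alternately, using $\delta$-solutions of the two residual equations in Method 1. Divide the successive corrections by

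$$
1,\ \alpha_*,\ 1,\quad 1,\ \alpha_*,\ 1,\quad\dots
$$

instead of by $1,\alpha,1,\alpha,\dots$.

**Remark 1.** Methods 1–3 satisfy both definitions. MSTS corrects $x$ for even $k$ and $y$ for odd $k$. Besides the solve, each half-step needs one product with $M$, one with $N$, and a fixed number of stored vectors.

## 3. Convergence discussion for the MSTS and TPTS iteration methods

Both methods are invariant under congruence. In this section we may therefore assume that $M=I$ and $\|N\|\le\mu$. We begin with two lemmas.

**Lemma 3.1.** *In Method 2, $\|g_k\|\le\|v_k\|$ for every $k$.*

*Proof.* Expanding the squares gives

$$
\|(1-\delta^2)f_k-v_k\|^2-\delta^2\|v_k\|^2=(1-\delta^2)\big(\|v_k-f_k\|^2-\delta^2\|f_k\|^2\big)\le0 .\qquad\square
$$

**Lemma 3.2.** *For $s\in[-\mu,\mu]$, the polynomial $D_s(t)=P(t^2)-s\,t\,C(t^2)$ has no zeros in $|t|<1$, and*

$$
\left|\frac{H(t^2)}{D_s(t)}\right|\le\frac{r+\delta}{1+r\delta}\qquad\text{for }|t|\le r<1 .
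$$

*Proof.* The only pole of $\sigma(t)=P(t^2)/(tC(t^2))$ in the closed unit disc is a simple pole at $0$. For $t=e^{i\theta}$ and real $a$ we have $(t^2+a)(1+at^2)=t^2|1+at^2|^2$. Therefore

$$
\sigma(t)=\frac{2c\cos\theta-2i\kappa\sin\theta\,|1+Rt^2|^2}{|1+\delta t^2|^2},\qquad\left|\frac{H(t^2)}{tC(t^2)}\right|=|\operatorname{Im}\sigma(t)| .\tag{3.1}
$$

As $\theta$ runs from $0$ to $2\pi$, the point $\sigma(t)$ moves from $\mu$ to $-\mu$ through the open lower half-plane and returns through the open upper half-plane. Its winding number about any $s\in(-\mu,\mu)$ is thus $-1$. By the argument principle, $\sigma-s$ has no zeros in the closed disc, and neither has $D_s$.

By (3.1), $|H(t^2)/D_s(t)|=|\operatorname{Im}\sigma|/|\sigma-s|\le1$ on the circle, so the same bound holds in the disc. Since $D_s(0)=P_0\ne0$, Hurwitz's theorem extends both statements to $s=\pm\mu$ in the open disc. The quotient equals $\delta$ at $t=0$, and the Schwarz–Pick lemma completes the proof. $\square$

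The next proof is a small-gain argument. This tool comes from control theory [13]; see [14] for related analyses of iterative methods.

**Theorem 3.3.** *On $\mathcal C(0,\mu)$ the MSTS iteration method has convergence factor at most $R$. Moreover $R<\tau^2+2\delta$.*

*Proof.* Introduce the formal series $v(t)=\sum v_kt^k$ and $g(t)=\sum g_kt^k$. Since $(1-\delta^2)P_0f_k=P_0v_k+H_0g_k$, Method 2 gives

$$
\big[P(t^2)I-tC(t^2)N\big]v(t)+H(t^2)g(t)=C(t^2)(\rho\tilde p-t\tilde q).\tag{3.2}
$$

Fix $r\in(\rho,1)$ and put $\vartheta=(r+\delta)/(1+r\delta)<1$. Diagonalize $N$ orthogonally and apply Lemma 3.2. We obtain $v=w-\Gamma g$, where $w$ and $\Gamma$ are analytic in the unit disc and

$$
\|\Gamma(t)\|\le\vartheta,\qquad\|w(t)\|\le K\|\tilde p+i\tilde q\|\le\sqrt2K\|u\|\qquad(|t|\le r).
$$

By compactness of $\{|t|\le r\}\times[-\mu,\mu]$, the constant $K$ depends only on $\mu,\delta,r$.

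Write $[v]_m=(\sum_{k\le m}r^{2k}\|v_k\|^2)^{1/2}$. The coefficients of $\Gamma g$ up to order $m$ depend only on $g_0,\dots,g_m$. Parseval's identity on $|t|=r$ and Lemma 3.1 therefore yield

$$
[v]_m\le\sqrt2K\|u\|+\vartheta[g]_m\le\sqrt2K\|u\|+\vartheta[v]_m .
$$

Thus $\|g_k\|\le\|v_k\|\le\sqrt2K(1-\vartheta)^{-1}r^{-k}\|u\|$, and both series converge at $t_0=-i\rho$.

We have $H(-R)=0$, and (1.4) gives

$$
\frac{P(-R)}{C(-R)}=\frac{cR(1-R)}{(R-\delta)(1-\delta R)}=\rho .
$$

At $t_0$, equation (3.2) therefore reads $(I+iN)v(t_0)=\tilde p+i\tilde q$. So $u=v(t_0)$, and $u-u^{(k)}$ is the tail of this series. Its norm is $O((\rho/r)^k)\|u\|$, uniformly over the class and the answers to the solves. Letting $r\to1$ proves the first assertion.

For the second, $\mu=2\tau/(1-\tau^2)$ turns (1.4) into

$$
R-\delta=\tau\rho\,\frac{(1+\delta)^2(1-R)}{(1-\delta R)(1-\tau^2)} .
$$

Suppose that $R\ge\tau^2+2\delta$. Then the fraction is less than one, because

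$$
(1-\delta R)(1-R+2\delta)-(1+\delta)^2(1-R)=\delta(1+R)(R-\delta)>0 .
$$

It follows that $R-\delta<\tau\rho\le(\tau^2+R)/2$, a contradiction. $\square$

**Theorem 3.4.** *On $\mathcal C(\mu_0,\mu)$ the TPTS iteration method has convergence factor at most $\big(\nu(\gamma+9\delta)\big)^{2/3}$, where $\nu=\max\{\mu,\sqrt\delta\}$.*

*Proof.* Consider a period in which $x,y,x$ are corrected in turn. Let $\xi_0,\eta_0$ be the errors in $x,y$ at its start, and put $E=\max\{\nu\|\xi_0\|,\|\eta_0\|\}$. Let $d_1,d_2,d_3$ be the errors of the three solves.

The first right-hand side is $\xi_0-N\eta_0$. The new error in $x$ is $\xi_1=N\eta_0-d_1$, where $\|d_1\|\le2\delta E/\nu$. In particular $\|Nd_1\|\le2\delta E$ and $\|d_1\|\le2\nu E$.

The second right-hand side is $(I+N^2)\eta_0-Nd_1$. Since $\alpha_*\ge1$ and $\|I-(I+N^2)/\alpha_*\|\le\gamma$, we have $\|d_2\|/\alpha_*\le\delta(1+\gamma+2\delta)E\le2\delta E$. Hence

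$$
\eta_1=\Big(I-\frac{I+N^2}{\alpha_*}\Big)\eta_0+\frac{Nd_1-d_2}{\alpha_*},\qquad\|\eta_1\|\le(\gamma+4\delta)E\le2E .
$$

The third right-hand side is $N(\eta_0-\eta_1)-d_1$, whose norm is at most $5\nu E$. The last error in $x$ is $\xi_2=N\eta_1-d_3$. Consequently

$$
\max\{\nu\|\eta_1\|,\|\xi_2\|\}\le\nu(\gamma+9\delta)E .
$$

The next period has the same form with $x,y$ exchanged and $N$ replaced by $-N$, and the left side above is its value of $E$. So $E$ is multiplied by at most $\nu(\gamma+9\delta)$ every three solves. Within a period the errors are bounded by a constant multiple of $E$. $\square$

## 4. Lower bounds for the convergence factor

We first show that Theorem 3.3 is sharp among sweep methods. As in the classical lower bounds for first-order methods [11], the example lets the support of the iterates grow by one coordinate per call.

**Theorem 4.1.** *Let $n\ge k+2$, number the coordinates $0,\dots,n-1$, and let $M,N$ be the symmetric Toeplitz matrices whose nonzero entries are*

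$$
M_{jj}=1+\delta^2,\qquad M_{j,j\pm2}=\delta,\qquad N_{j,j\pm1}=c .
$$

*Let $\tilde p=e_0$ and $\tilde q=0$. Then $(M,N)\in\mathcal C(0,\mu)$, and for every sweep method the solves can be answered so that*

$$
\|e_0-(M+iN)u^{(k)}\|_2\ge(1-\rho)^3\rho^{k+1}.
$$

*Consequently, the smallest convergence factor of a sweep method on $\mathcal C(0,\mu)$ is exactly $R$.*

*Proof.* The symbol of $M$ is $|1+\delta e^{2i\theta}|^2$, so $M$ is positive definite with condition number at most $2$. The symbol of $\mu M\pm N$ is

$$
\mu(1\pm\cos\theta)\big((1-\delta)^2\pm4\delta\cos\theta\big),
$$

which is nonnegative because $\delta\le3-2\sqrt2$. Thus $(M,N)\in\mathcal C(0,\mu)$.

Let $I_j=\{l:0\le l\le j,\ l\equiv j\pmod 2\}$. We show by induction that $v_j$ can be chosen with support in $I_j$. If this holds for the earlier vectors, then $f_j$ is supported in $I_j$ by Definition 1. Let $v_j$ be the Galerkin solution on $I_j$.

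The matrix $M$ does not couple the two parity classes. On the class of $j$, partition it according to $I_j$ and the remaining indices, with diagonal blocks $M_1,M_2$. If the second block is empty, the solve is exact. Otherwise both blocks have the form $\operatorname{tridiag}(\delta,1+\delta^2,\delta)$, whose quadratic form in order $m$ is

$$
w_1^2+\sum_{l<m}(w_{l+1}+\delta w_l)^2+\delta^2w_m^2 .
$$

This is at least $w_1^2$ and, by symmetry, at least $w_m^2$. Hence $(M_2^{-1})_{11}\le1$ and $e_je_j^T\preceq M_1$, so the Schur complement satisfies

$$
M_1-\delta^2(M_2^{-1})_{11}\,e_je_j^T\succeq(1-\delta^2)M_1 .
$$

It follows that $\|v_j\|_M^2\ge(1-\delta^2)\|M^{-1}f_j\|_M^2$. By Galerkin orthogonality, $v_j$ is a $\delta$-solution. Thus $u^{(k)}$ is supported in $\{0,\dots,k-1\}$, and its residual $r$ in $\{0,\dots,k+1\}$.

Now consider the palindromic polynomial

$$
\chi(t)=\delta+ict+(1+\delta^2)t^2+ict^3+\delta t^4 .
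$$

By (1.4) it vanishes at $t_0=-i\rho$. Its zeros are therefore $t_0^{\pm1},t_1^{\pm1}$, with $|t_1|\le1$. Define

$$
\sum_{j\ge0}\psi_jt^j=\frac1{(1-t/t_0)(1-t_0t)(1-t_1t)},\qquad\psi=(\psi_0,\dots,\psi_{n-1})^T .
$$

Then $\psi_0=1$ and $|\psi_j|\le(1-\rho)^{-2}\rho^{-j}$. The product of this series with $\chi$ is a polynomial of degree one. For $0\le j\le n-3$, its coefficient of $t^{j+2}$ is $\psi^T(M+iN)e_j$, which must therefore vanish. Hence $\psi^Tr=1$, and the Cauchy–Schwarz inequality gives

$$
\|r\|_2\ge\Big(\sum_{j\le k+1}|\psi_j|^2\Big)^{-1/2}\ge(1-\rho)^3\rho^{k+1}.
$$

Since $\mu\le1$ and $M$ has condition number at most $2$, we have $\|u-u^{(k)}\|_M/\|u\|_M\ge\|r\|_2/2$. The convergence factor is thus at least $\rho^2=R$, and Theorem 3.3 shows that $R$ is attained. $\square$

**Remark 2.** The proof is unchanged if half-step $j$ solves any number of systems with right-hand sides in the space allowed for $f_j$. Several simultaneous solves in the same block row therefore do not lower the optimum.

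We turn to the algorithms of Definition 2. A *$\delta$-model* consists of a real Hilbert space $\mathcal H$, a self-adjoint operator $S$ with $\|S\|\le\mu$, vectors $\hat p,\hat q$ not both zero, a subspace $V_0$, and a rule for answering queries. A query consists of a real $s$ with $|s|<1/\mu$ and a vector

$$
f\in V_j+SV_j+\operatorname{span}\{\hat p,\hat q\}.
$$

The rule produces a subspace $V_{j+1}\supseteq V_j$ that contains a $\delta$-solution of $(I+sS)v=f$. Put

$$
\hat u=(I+iS)^{-1}(\hat p+i\hat q),\qquad\varepsilon_k=\operatorname{dist}(\hat u,V_k+iV_k)/\|\hat u\| .
$$

The following lemma adapts the resisting oracle of Nemirovski and Yudin [11]. It hides the model by a congruence instead of an orthogonal transformation, which is what allows products to be free.

**Lemma 4.2.** *Let $0<\delta'<\delta$, and suppose that a $\delta'$-model has $\varepsilon_k\ge\varepsilon$ for every sequence of $k$ queries. Let an algorithm form $u^{(k)}$ with at most $L$ calls in all, and let $n\ge8L+16$. Then there are a system of order $n$ in $\mathcal C(0,\mu)$ and admissible answers for which $\|u-u^{(k)}\|_M\ge0.9\,\varepsilon\|u\|_M$. If $S^2=\mu^2I$, the system can be taken in $\mathcal C(\mu,\mu)$.*

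*Proof.* Let $\mathcal D$ be an orthogonal sum of infinitely many copies of $\mathbb R^2$. Extend $S$ to $\mathcal K=\mathcal H\oplus\mathcal D$ by $\operatorname{diag}(\mu,-\mu)$ on each copy, and let $\Pi$ be the projection onto $\mathcal D$. A *tag* is a nonzero multiple of $(1,1)$ in a copy not used before. It may be arbitrarily short.

While running the algorithm, we build subspaces $U,U'\subset\mathbb R^n$, initially zero, and linear maps $J:U\to\mathcal K$ and $J':U'\to\mathcal K$. With $V$ the current subspace of the model, we maintain three properties:

* (a) $\langle J'f,Jv\rangle=f^Tv$ for $f\in U'$ and $v\in U$.
* (b) $\Pi J$ and $\Pi J'$ are injective, with ranges in the finitely many copies used so far.
* (c) $JU\subset V\oplus\mathcal D$ and $J'U'\subset(V+SV+\operatorname{span}\{\hat p,\hat q\})\oplus\mathcal D$.

There are two ways to enlarge $U$. To *import* a given $v\notin U$, use (b) to find $w\in\Pi J'U'$ with $\langle J'f,w\rangle=f^Tv$ for all $f\in U'$, and let $Jv$ be $w$ plus a tag. To *export* a given $w\in\mathcal K$ with $\Pi w\notin\Pi JU$, choose $v\notin U$ satisfying the same equations, and set $Jv=w$. Such a $v$ exists as long as $n>\dim U+\dim U'$. The corresponding operations for $U'$ are defined symmetrically.

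Whenever $U$ gains a vector $v$ below, $Jv$ contains a new tag. We then immediately export $Jv$ and $SJv$ to $U'$. This is permitted because their components in the new copy are linearly independent. Thus $JU+SJU\subset J'U'$ after every call.

The run proceeds as follows.

1. Export $\hat p$ and $\hat q$, each with a short tag added, to $U'$. The resulting vectors are the inputs $\tilde p,\tilde q$.
2. For a product with $v$, import $v$ to $U$ if necessary, and return $(J')^{-1}Jv$ and $(J')^{-1}SJv$.
3. For a solve with $f\ne0$, import $f$ to $U'$ if necessary. Solve $(I+sS)w=J'f$ by the rule of the model on $\mathcal H$ and exactly on $\mathcal D$. Add a tag so short that the result is a $\delta$-solution. Export it to $U$ and return the resulting vector. For $f=0$, return $0$.
4. Import the real and imaginary parts of $u^{(k)}$ to $U$ if necessary.

Properties (a)–(c) persist, with $\dim U\le L+2$ and $\dim U'\le3L+6$.

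Choose an $n$-dimensional subspace $\mathcal K_0\subset\mathcal K$ containing $J'U'$, the exact solutions of the systems in step 3, and the real and imaginary parts of $(I+iS)^{-1}(J'\tilde p+iJ'\tilde q)$. These span at most $4L+8$ dimensions. If $S^2=\mu^2I$, we can take $\mathcal K_0$ invariant under $S$, by including their images under $S$ and adding unused eigenvectors from $\mathcal D$.

We extend $J$ to an isomorphism $G:\mathbb R^n\to\mathcal K_0$ with

$$
\langle J'f,Gv\rangle=f^Tv\qquad(f\in U',\ v\in\mathbb R^n).\tag{4.1}
$$

By (a), $J$ maps $U\cap U'^\perp$ injectively into $\mathcal K_0\ominus J'U'$, which has the same dimension as $U'^\perp$. Extend this restriction to an isomorphism between these two spaces. Together with $J$, this defines $G$ on $U+U'^\perp$. On a complement, define $G$ in any way satisfying (4.1), which is possible because $J'$ is injective. If $Gv=0$, then $v\in U'^\perp$ by (4.1), and so $v=0$.

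Set $M=G^*G$ and $N=G^*SG$. The eigenvalues of $M^{-1}N$ are those of the compression of $S$ to $\mathcal K_0$, so the pair lies in the stated class. By (4.1), $G^*J'f=f$, so all products were answered correctly. The map $G$ takes the exact solution of each subsystem, and of (1.2), to the corresponding solution in $\mathcal K$. It also preserves the energy norms. Hence all solves were answered admissibly.

Finally, (c) gives $\|u-u^{(k)}\|_M\ge\varepsilon\|\hat u\|$. If the first two tags are short enough, then $\|\hat u\|\ge0.9\|u\|_M$. $\square$

**Theorem 4.3.** *For every algorithm and every $k$, there are a system in $\mathcal C(0,\mu)$ and admissible answers such that*

$$
\|u-u^{(k)}\|_M\ge\tfrac12R_-^{k/2}\|u\|_M,\qquad R_-=\frac{\tau^2+\delta}{1+\tau^2\delta}.
$$

*Hence its convergence factor on this class is at least $R_-$, and $R_->\tau^2+0.94\delta$.*

*Proof.* We construct a $\delta$-model. Let $\mathcal H$ consist of the square-integrable $\mathbb C^2$-valued functions on $|z|=1$ with real Fourier coefficients, with normalized measure on the circle. Let $S$ be multiplication by $-\mu(z+\bar z)/2$, and let $\hat p=(1,0)^T$ and $\hat q=(0,1)^T$ be constants.

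Denote by $L_-$ the space of functions, with complex coefficients, that involve only negative powers of $z$. The space $V_j$ will be $\mathcal H\cap\Theta_jL_-$. Here $\Theta_0=I$, and each $\Theta_j$ is a rational $2\times2$ matrix function with real coefficients, analytic in the closed disc and unitary on the circle. As long as $V_0\subset V_j$, every permitted right-hand side lies in $zV_j$.

We need one formula. Let $\Theta$ be such a matrix function, let $f\in z\Theta L_-$, and let $w$ solve $(1-az)(1-a\bar z)w=f$, where $a\in\mathbb C$ and $|a|<1$. The function $F(z)=\Theta(z)^Tf(\bar z)$ extends analytically to the disc, and

$$
\min_{v\in\Theta L_-}\|(1-a\bar z)(w-v)\|=\frac{\|F(a)\|_2}{\sqrt{1-|a|^2}}.\tag{4.2}
$$

Indeed, $(1-a\bar z)L_-=L_-$ and $\Theta(z)^{-1}f(z)=F(\bar z)$. The left side is thus the distance from $F(\bar z)/(1-az)$ to $L_-$. The part of this function with nonnegative powers is $F(a)/(1-az)$, which proves (4.2).

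Given a query $(s,f)$, choose $a\in(-1,1)$ with $2a/(1+a^2)=s\mu$. Then $I+sS$ is multiplication by $|1-az|^2/(1+a^2)$. Form $F$ with $\Theta=\Theta_j$, and let $e$ be a real unit vector of which $F(a)$ is a multiple. Append a Blaschke–Potapov factor:

$$
\Theta_{j+1}=\Theta_j\big(I+(\varphi-1)ee^T\big),\qquad\varphi=\frac{\delta+\beta}{1+\delta\beta},\qquad\beta(z)=\frac{a^2-z^2}{1-a^2z^2}.
$$

Since $\varphi$ is a real finite Blaschke product, $\Theta_{j+1}$ has the required form and $V_{j+1}\supset V_j$. Since $\varphi(a)=\delta$, the minimum in (4.2) is multiplied by $\delta$. The old minimum is at most $\|(1-a\bar z)w\|$, and the new minimizer has real coefficients. So $V_{j+1}$ contains a $\delta$-solution.

The number $\beta(i\tau)=(a^2+\tau^2)/(1+a^2\tau^2)$ is real and at least $\tau^2$. Hence $\varphi(i\tau)\ge R_-$, and $\Theta_k(i\tau)$ is a real matrix with determinant at least $R_-^k$. For $b=(1,i)^T$ it follows that

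$$
\|\Theta_k(i\tau)^Tb\|_2^2=\|\Theta_k(i\tau)\|_F^2\ge2R_-^k .
$$

The operator $I+iS$ is multiplication by $(1-i\tau z)(1-i\tau\bar z)/(1-\tau^2)$, and $\|\hat u\|\le\sqrt2$. Applying (4.2) with $a=i\tau$ and $f=b$, and using $|1-i\tau\bar z|\le1+\tau$, we get

$$
\varepsilon_k\ge\sqrt{\frac{1-\tau}{1+\tau}}\;R_-^{k/2}\ge0.64\,R_-^{k/2}.
$$

Carry out this construction with a tolerance $\delta'<\delta$ sufficiently close to $\delta$, and apply Lemma 4.2. The last assertion follows from $R_--\tau^2=\delta(1-\tau^4)/(1+\tau^2\delta)$ and $\tau^2,\delta\le3-2\sqrt2$. $\square$

Next we treat $\mu_0=\mu$, where the factor (1.3) vanishes.

**Theorem 4.4.** *For every algorithm and every $k$, there are a system in $\mathcal C(\mu,\mu)$ and admissible answers such that*

$$
\|u-u^{(k)}\|_M\ge\tfrac12(\nu\delta/4)^{k/3}\|u\|_M,\qquad\nu=\max\{\mu,\sqrt\delta\}.
$$

*Proof.* We again construct a $\delta$-model. Take $\mathcal H=\ell^2\oplus\ell^2$, $S(w_1,w_2)=\mu(w_2,w_1)$, $\hat p=(e_1,0)$ and $\hat q=(e_2,0)$. Then

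$$
(1+\mu^2)\hat u=z_1+iz_2,\qquad z_1=(e_1,\mu e_2),\quad z_2=(e_2,-\mu e_1).
$$

We maintain finite-dimensional spaces $Y\subset\ell^2$ and $V\subset Y\oplus Y$, both initially zero. Let $\pi_1,\pi_2$ be the components of $e_1,e_2$ orthogonal to $Y$, and let $A$ be the area of the parallelogram they span. Put

$$
B^2=\|\pi_1\|^2+\|\pi_2\|^2,\qquad E^2=\operatorname{dist}(z_1,V)^2+\operatorname{dist}(z_2,V)^2 .
$$

Initially $A=1$ and $E^2=2(1+\mu^2)$. At every stage $E^2\ge(1+\mu^2)B^2\ge2(1+\mu^2)A$. After $k$ queries, therefore,

$$
\varepsilon_k=E_k/E_0,\qquad\varepsilon_k^2\ge A_k .\tag{4.3}
$$

We shall bound the decrease of the product $AE$ in one query.

*The answer to a query.* If $f=0$, nothing is changed. Otherwise put $\theta=s\mu\in(-1,1)$. The right-hand side lies in $(Y\oplus Y)+\operatorname{span}\{(\pi_1,0),(\pi_2,0)\}$, so the exact solution has the form

$$
w=w_0+(\xi,-\theta\xi),\qquad w_0\in Y\oplus Y,\quad\xi\in\operatorname{span}\{\pi_1,\pi_2\}.
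$$

The squared energy norm of $(\xi,-\theta\xi)$ is $(1-\theta^2)\|\xi\|^2$, and that of $w_0$ is at least $(1-|\theta|)\|w_0\|^2$. The two parts are orthogonal in the energy inner product. Hence $w$ has squared energy norm at least $(1-\theta^2)h^2$, where

$$
h^2=\|\xi\|^2+\tfrac12\|w_0\|^2>0 .
$$

Choose a unit vector $d$ orthogonal to $Y,e_1,e_2$, and set

$$
\xi'=\xi+\delta h\,d,\qquad v=w_0+(\xi',-\theta\xi').
$$

The error $v-w$ has squared energy norm $(1-\theta^2)\delta^2h^2$, so $v$ is a $\delta$-solution. Adjoin $\xi'$ to $Y$ and $v$ to $V$, and denote the new values of $A,E$ by $A',E'$. With $Z=\sqrt{1+\delta^2}\,h/\|\xi'\|$ we have

$$
Z\ge1,\qquad\|v\|^2\le2(1+\delta^2)h^2=2Z^2\|\xi'\|^2 .\tag{4.4}
$$

*The change in $A$.* The projection orthogonal to $\xi'$ fixes the vectors of $\operatorname{span}\{\pi_1,\pi_2\}$ orthogonal to $\xi$. It shortens $\xi$ by the factor $\delta h/\|\xi'\|$ and keeps it orthogonal to those vectors. So, also when $\xi=0$,

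$$
A'=\frac{\delta Z}{\sqrt{1+\delta^2}}\,A .\tag{4.5}
$$

*The change in $E$.* Write the best approximation to $z_j$ from the new space as $\lambda_jv$ plus an element of the old space $V$, and let $\lambda=(\lambda_1,\lambda_2)$. Take a unit vector $(a_1,a_2)$ orthogonal to $\lambda$. Then $a_1z_1+a_2z_2$ is within distance $E'$ of $V\subset Y\oplus Y$, whence

$$
E'^2\ge\|a_1\pi_1+a_2\pi_2\|^2+\mu^2\|a_1\pi_2-a_2\pi_1\|^2\ge\mu^2B^2 .
$$

Projecting the first components of the two approximation errors onto the old $Y^\perp$ gives $\sum_j\|\pi_j-\lambda_j\xi'\|^2\le E'^2$. Thus

$$
\|\lambda\|_2\|\xi'\|\le B+E'\le2E'/\mu .
$$

By the triangle inequality and (4.4),

$$
E\le E'+\|\lambda\|_2\|v\|\le(1+2\sqrt2)\,ZE'/\mu .\tag{4.6}
$$

Since $(1+2\sqrt2)\sqrt{1+\delta^2}<4$, relations (4.5) and (4.6) give

$$
A'E'\ge\frac{\mu\delta}{4}AE,\qquad A'\ge\frac\delta2A .
$$

By (4.3), the first inequality yields $\varepsilon_k^3\ge A_k\varepsilon_k\ge(\mu\delta/4)^k$. The second yields $\varepsilon_k^3\ge(\delta^{3/2}/4)^k$. Hence $\varepsilon_k\ge(\nu\delta/4)^{k/3}$. Use this model with $\delta'<\delta$ sufficiently close to $\delta$, and apply Lemma 4.2, noting that $S^2=\mu^2I$. $\square$

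**Corollary 4.5.** *The following statements hold on $\mathcal C(\mu_0,\mu)$.*

*(i) Every algorithm has convergence factor at least $(\nu\delta/4)^{2/3}$.*

*(ii) If $\gamma\le\delta$, the TPTS iteration method has convergence factor at most $(10\nu\delta)^{2/3}$, which is optimal among algorithms up to an absolute constant.*

*(iii) If $\delta\le\mu^2$, Method 1 with $\delta$-solutions has convergence factor at least $\mu\sqrt\delta/3$ for every fixed $\alpha>0$.*

*Proof.* Part (i) follows from Theorem 4.4, since $\mathcal C(\mu,\mu)\subset\mathcal C(\mu_0,\mu)$. Part (ii) follows from Theorem 3.4.

For (iii), take $n=1$, $M=1$ and $N=\mu$. If $\alpha\le1+\mu^2/2$, answer the solves exactly. The iteration matrix then has the eigenvalue $1-(1+\mu^2)/\alpha\le-\mu^2/3$, and $\mu^2\ge\mu\sqrt\delta$.

If $\alpha>1+\mu^2/2$, answer the first solve of each step by $1-\delta$ times its exact solution, and the second exactly. The two half-steps act on the error by triangular matrices with determinants $\delta$ and $1-1/\alpha\ge\mu^2/3$. Their product has spectral radius at least $\mu\sqrt{\delta/3}$. $\square$

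**Remark 3.** Fix $\mu_0=\mu$ and let $\delta\to0$. In the worst case, each reduction of the error by a factor of order $\delta$ costs three real solves with the best algorithm and at least four with SSTS. Each period of TPTS is a symmetric sweep, $x,y,x$ or $y,x,y$. The symmetric ordering that SSTS discards thus becomes useful again when the solves are inexact.

## 5. Numerical comparison

The numbers in this section are evaluations of the proved formulas, not results of test runs.

**Example 1.** Take $\mu_0=0$ and $\mu=1$, which covers every system (1.1) with $\omega=1$. For comparison, answer the first solve of each SSTS step exactly and the second by $1\pm\delta$ times its exact solution. For an eigenvalue $s$ of $M^{-1}N$, the error in $y$ is multiplied by $1-(1\pm\delta)(1+s^2)/\alpha$. The extreme cases are $1-(1-\delta)/\alpha$ and $1-2(1+\delta)/\alpha$. So the factor of SSTS is at least $(1+3\delta)/(3+\delta)$ for every $\alpha$.

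Table 1. Convergence factors per two real solves on $\mathcal C(0,1)$.

| | $\delta\to0$ | $0.01$ | $0.05$ | $0.10$ | $0.15$ |
|---|---|---|---|---|---|
| Lower bound $R_-$ for all algorithms | 0.172 | 0.181 | 0.220 | 0.267 | 0.314 |
| Factor $R$ of MSTS, optimal among sweep methods | 0.172 | 0.191 | 0.261 | 0.341 | 0.416 |
| Lower bound for SSTS | 0.333 | 0.342 | 0.377 | 0.419 | 0.460 |

With one-digit inner solves, MSTS has nearly the factor that SSTS has with exact solves. With two-digit solves, no algorithm can improve on its factor by more than $0.01$.

**Example 2.** Take $\mu_0=\mu=1$. The optimal factor lies between $0.39\,\delta^{2/3}$ and $4.33\,\delta^{2/3}$, while that of SSTS is at least $\delta^{1/2}/3$. These bounds, whose constants have not been optimized, separate TPTS from SSTS for $\delta\le10^{-7}$.

## 6. Conclusion

For inner tolerances $0<\delta\le3-2\sqrt2$, we have determined the exact optimal convergence factor of sweep methods when only an upper bound on the eigenvalue moduli is known. We have also shown that the gain which SSTS draws from the smallest modulus is limited by the inner accuracy. When $\gamma\le\delta$, the optimal factor of the algorithms of Definition 2 has order $(\nu\delta)^{2/3}$, and a three-periodic use of the SSTS parameter attains this order.

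For algorithms on $\mathcal C(0,\mu)$ we have only placed the optimum in $[R_-,R]$. Its exact value remains open. The optimal order for $\mu_0>0$ with $\gamma>\delta$, larger tolerances, and randomized algorithms are also not settled here.

## References

[1] O. Axelsson, A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, Numer. Linear Algebra Appl. 7 (2000) 197–218.

[2] Z.-Z. Bai, M. Benzi, F. Chen, Z.-Q. Wang, Preconditioned MHSS iteration methods for a class of block two-by-two linear systems with applications to distributed control problems, IMA J. Numer. Anal. 33 (2013) 343–369.

[3] D. Hezari, V. Edalatpour, D. K. Salkuyeh, Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations, Numer. Linear Algebra Appl. 22 (2015) 761–776.

[4] X.-A. Li, W.-H. Zhang, Y.-J. Wu, On symmetric block triangular splitting iteration method for a class of complex symmetric system of linear equations, Appl. Math. Lett. 79 (2018) 131–137.

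[5] J. Zhang, Z. Wang, J. Zhao, Preconditioned symmetric block triangular splitting iteration method for a class of complex symmetric linear systems, Appl. Math. Lett. 86 (2018) 95–102.

[6] J. Wu, X.-A. Li, Single-step triangular splitting iteration method for a class of two-by-two block linear system, arXiv:2005.09835 (2020).

[7] G. H. Golub, M. L. Overton, The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems, Numer. Math. 53 (1988) 571–593.

[8] H. C. Elman, G. H. Golub, Inexact and preconditioned Uzawa algorithms for saddle point problems, SIAM J. Numer. Anal. 31 (1994) 1645–1661.

[9] S. Güttel, L. Nyman, Flexible GMRES converges in two phases, arXiv:2604.27971 (2026).

[10] A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM J. Matrix Anal. Appl. 29 (2007) 1267–1280.

[11] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

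[12] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

[13] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Trans. Automat. Control 11 (1966) 228–238.

[14] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.
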